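\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Excluded minors for the Edmonds--Johnson property\\ of folded totally unimodular matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral matrix has the Edmonds--Johnson property if its strong Chv\'atal rank is at most one. After disproving the
conjecture of Gerards and Schrijver on this property, Del Pia asked whether five matrices $A_3$, $A_4$, $A_6$, $A_6^+$,
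$A_7$ are its only totally half-modular excluded minors. We answer this affirmatively for two classes. The first
consists of the matrices obtained by folding a totally unimodular system along an involution. It contains all integral
matrices whose rows, or whose columns, have $\ell_1$-norm at most $2$. A matrix in this class has the property if and
only if it has no minor $A_4$, $A_6$, $A_6^+$ or $A_7$. The second class consists of all totally unimodular matrices
with some columns multiplied by $2$. Such a matrix is folded exactly when it has no minor $A_3$, and it has the property
if and only if it has no minor $A_3$, $A_6$ or $A_7$. The main tools are a rounding argument for sums of lattices and
a symmetric form of Seymour's decomposition.
\end{abstract}

\section{Introduction}\label{sec:intro}

For an integral matrix $A$ with $n$ columns and integral vectors $b,c,l,u$, consider the polytope
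\[
P=\{x\in\R^n:\ b\le Ax\le c,\ l\le x\le u\}.
\]
Its \emph{integer hull} is $P_I:=\operatorname{conv}(P\cap\Z^n)$. Its \emph{Chv\'atal closure} $P'$ is obtained by
rounding down the right-hand sides of all valid inequalities with integral coefficients. The matrix $A$ has the
\emph{Edmonds--Johnson property} (\emph{EJ property}), or \emph{strong Chv\'atal rank at most one}, if $P'=P_I$ for every
choice of $b,c,l,u$. This is the first step beyond \emph{totally unimodular} (\emph{TU}) matrices, for which $P=P_I$.

Two classical theorems give matrices with this property. The theorem of Edmonds and Johnson~\cite{EJ} covers all
matrices whose columns have $\ell_1$-norm at most $2$. The theorem of Gerards and Schrijver~\cite{GS} covers the matrices
whose rows have $\ell_1$-norm at most $2$ and whose signed graph has no odd $K_4$. Later work considered matrices with
some columns multiplied by $2$, which model mixed-integer sets with half-integral data. Conforti, Gerards and
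Zambelli~\cite{CGZ} and Del Pia and Zambelli~\cite{DZ} treated TU matrices with two nonzero entries per row. Del Pia,
Musitelli and Zambelli~\cite{DMZ} treated matrices with at most two nonzero entries per column.

These results concern \emph{totally half-modular} (\emph{THM}) matrices, the integral matrices whose nonsingular square
submatrices all have half-integral inverses. A \emph{minor} of a matrix is obtained by deleting, permuting and negating
rows and columns, halving even rows, and pivoting on entries equal to $1$. Minors inherit both the EJ property and total
half-modularity~\cite{thesis}. Let
\[
A_3:=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad
A_4:=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix},
\]
\[
A_6:=\begin{pmatrix}
0&0&1&-1&0&0\\ 0&1&1&0&2&0\\ 0&1&0&1&0&2\\ 1&0&1&0&2&0\\ 1&0&0&1&0&2
\end{pmatrix},\qquad
A_7:=\begin{pmatrix}
0&0&1&-1&2&-2&2\\ 0&1&1&0&2&0&0\\ 0&1&0&1&0&2&0\\ 1&0&1&0&2&0&0\\ 1&0&0&1&0&2&0
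\end{pmatrix},
\]
and let $A_6^+$ be the entrywise absolute value of $A_6$. According to a conjecture of Gerards and Schrijver
(see~\cite{DMZ}), every THM matrix without the EJ property should have $A_3$ or $A_4$ as a minor. Del Pia~\cite{DP}
proved that $A_6$ is a counterexample and announced $A_6^+$ and $A_7$ as two more. He asked whether the five matrices
form the complete list of obstructions, and whether this list is finite at all~\cite[Question~6.1]{DP}.

\subsection*{The results}

Let $\Lambda(A):=\{(x,Ax):x\in\Z^n\}$. We call $A$ \emph{folded} if there are a TU matrix $\hat A$ and an involution of
the coordinates that maps $\Lambda(\hat A)$ to itself, such that $\Lambda(A)$ is obtained from $\Lambda(\hat A)$ by adding
up the coordinates in each orbit. For example,
\[
A'+A''\ \text{ is folded whenever }\ \begin{pmatrix}A'&A''\\A''&A'\end{pmatrix}\ \text{ is TU.}
\]
Folded matrices are THM and form a minor-closed class (Lemmas~\ref{lem:minors} and~\ref{lem:fold}).

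Suppose that the rows of $A$ have $\ell_1$-norm at most $2$. Then we can write $A=A'+A''$ so that the nonzero entries in
each row of $(A'\ \ {-A''})$ are at most one $1$ and at most one $-1$. So $A$ and $A^\top$ are folded. This is the
familiar double cover of a bidirected graph~\cite{Tutte,HMNT,GK}. Our first result allows an arbitrary TU matrix in
place of that cover.

\begin{theorem}\label{thm:main}
A folded matrix has the EJ property if and only if it has no minor equal to $A_4$, $A_6$, $A_6^+$ or $A_7$.
\end{theorem}

Our second result explains the role of $A_3$.

\begin{theorem}\label{thm:double}
Let $(A_H\ \ A_L)$ be TU, and let $A:=(A_H\ \ 2A_L)$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $A$ has no minor equal to $A_3$.
\item The matrix $\begin{pmatrix}A_H&0&A_L\\0&A_H&A_L\end{pmatrix}$ is TU.
\item $A$ is folded.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:double}
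A matrix obtained from a TU matrix by multiplying some columns by $2$ has the EJ property if and only if it has no minor
equal to $A_3$, $A_6$ or $A_7$.
\end{corollary}

Thus the list proposed in~\cite{DP} is complete for both classes. Unlike the results of~\cite{CGZ,DZ,DMZ},
Corollary~\ref{cor:double} makes no assumption on the number of nonzero entries in a row or column. We do not settle the
question for all THM matrices.

\subsection*{Proof ideas}

\paragraph{Rounding (Section~\ref{sec:folds}).} We work with a stronger form of the EJ property. It asks for a random
lattice point with a given mean and with given bounds on the expected deviations of its coordinates. For a folded matrix,
each coordinate of this point can be confined to three consecutive integers. The distribution of a coordinate is then
determined by its mean and by the probability that it is odd.

\paragraph{The obstructions (Sections~\ref{sec:patterns} and~\ref{sec:pieces}).} To round a $3$-sum, we round one side and
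try to extend the result across the common triangle. One configuration of three points can prevent this. If it cannot be
removed, a short computation leaves three small lattices. Completing these to matrices gives $A_4$, $A_6$, $A_6^+$ and
$A_7$.

\paragraph{Decomposition (Section~\ref{sec:main}).} We decompose the TU system behind a minimal counterexample with
Seymour's theorem~\cite{Sey}, respecting the involution. What remains is a graph with an automorphism. Folding it gives
one of the classes of~\cite{EJ}, \cite{GS} and~\cite{DZ}.

\paragraph{Doubled columns (Section~\ref{sec:double}).} A minimal violation of Theorem~\ref{thm:double}(b) has a tableau
with all entries $\pm\frac12$. A theorem of Choi and Vall\'ee~\cite{CV} lets us split this tableau into blocks of size
four. We show that there is only one block, and that it gives $A_3$.

\section{Folds and rounding}\label{sec:folds}

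In this section we pass from matrices to lattices, define the rounding property, and prove it for three basic classes.

\subsection{Lattices}

A \emph{lattice} is a subgroup $\Lambda$ of $\Z^E$, considered up to permuting and negating coordinates. It is
\emph{primitive} if it contains all integral vectors in its span. We regard the coordinates as linear functions on
$\Lambda$, so they form a matroid. The \emph{determinant} of a basis $B$ of this matroid is the index in $\Z^B$ of the
projection of $\Lambda$. We write $\delta_e$ for a unit vector.

Let $\Lambda|S$ be the projection onto $S$, and let $\Lambda/C:=\{x_{E\setminus C}:x\in\Lambda,\ x_C=0\}$ be the
\emph{contraction} of $C$. A \emph{section} is a projection of a contraction. A coordinate is \emph{even} if it takes
only even values. It is a \emph{parity coloop} if some vector of $\Lambda$ is odd there and nowhere else. A nonzero vector
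of $\Lambda$ is \emph{elementary} if its support is minimal and it is not a proper multiple of a vector of $\Lambda$.

\begin{lemma}\label{lem:minors}
Let $A$ be THM. The minors of $A$ are the matrices whose lattices arise from $\Lambda(A)$ by contracting coordinates,
halving even coordinates, and deleting coordinates so that the lattice stays primitive. Every coordinate that is not a
parity coloop can be deleted in this way.
\end{lemma}

\begin{proof}
This is the dictionary of~\cite[Sections~2 and~5.1]{DP}. All determinants are powers of $2$, so the bases of determinant
$1$ are the bases modulo $2$, and pivots perform the exchanges between them. Hence a coordinate that is not even can be
made a column, and a coordinate that is not a parity coloop can be made a row. If deleting a parity coloop $e$ leaves a
primitive lattice, then $\delta_e\in\Lambda(A)$, and deleting $e$ is the same as contracting it.
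\end{proof}

A lattice $R$ is \emph{regular} if it is the lattice of a TU matrix. Equivalently, its elementary vectors have entries in
$\{0,\pm1\}$; equivalently, all its bases have determinant $1$. We use the following standard facts~\cite{Sch}. Sections
of $R$ are regular. Every vector of $R$ is a sum of $\{0,\pm1\}$-vectors of $R$ that conform to it in sign, and it is
congruent modulo $2R$ to a $\{0,\pm1\}$-vector. If a sum of coordinates is always even, then it vanishes for some choice
of signs of its terms.

Let $\sigma$ be an involution of the coordinates of $R$ that preserves $R$. The \emph{fold} of $R$ has one coordinate for
each orbit, namely the sum over that orbit. We call this coordinate a \emph{single} or a \emph{pair}, according to the
size of the orbit. Thus $A$ is folded if and only if $\Lambda(A)$ is a fold.

\begin{lemma}\label{lem:fold}
Let $\Lambda$ be the fold of $R$.
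\begin{enumerate}[label=(\alph*)]
\item Every section of $\Lambda$ is the fold of a section of $R$. Halving an even coordinate gives a fold in which this
coordinate is a single.
\item For every $x\in\Lambda$ there is $w\in x+2\Lambda$ with $|w_e|\le\min\{|x_e|,2\}$ for all $e$, and $|w_e|\le1$ for
all singles $e$.
\item The entries of elementary vectors have absolute value at most $2$, and at most $1$ on singles. Hence
$\Lambda|B\supseteq2\Z^B$ for every basis $B$, and folded matrices are THM.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Projections and contractions of singles are clear. The projection of $R$ onto an orbit of size two is $0$,
$\Z(1,-1)$, $\Z(1,1)$ or $\Z^2$. In the first two cases the pair is identically zero, and the orbit can be dropped. In
the third case the pair is twice either coordinate of the orbit, and we may merge the two. In the last case the pair is
not even, and some $t\in R$ equals $(1,0)$ on the orbit. The vector $t-\sigma t$ folds to $0$. So every vector of $\Lambda$
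that vanishes on the pair has a preimage that vanishes on the orbit.

(b) By (a), we may contract the zero set of $x$. Replace a preimage of $x$ by a congruent $\{0,\pm1\}$-vector, and fold it.

(c) If $x$ is elementary, then $w=\pm x$ in (b). For the last claims, use the elementary vectors that vanish on all
but one element of $B$.
\end{proof}

\subsection{Roundable lattices}

A \emph{demand} for $\Lambda$ consists of a point $z$ in the span of $\Lambda$ and a finite family of \emph{tolerances}
$(e,k,d)$, where $e\in E$, $k\in\Z$ and $d\ge|z_e-k|$. A subfamily is \emph{odd} if $\sum(x_e-k)$ is odd for all
$x\in\Lambda$. The demand is \emph{admissible} if $\sum d\ge1$ for every odd subfamily. A random point $x\in\Lambda$,
always with finitely many outcomes, \emph{meets} the demand if $\E x=z$ and $\E|x_e-k|\le d$ for every tolerance. We call
$\Lambda$ \emph{roundable} if every admissible demand can be met.

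A random point $x'$ is \emph{dominated} by $x$ if $\E x'=\E x$ and $\E|x'_e-k|\le\E|x_e-k|$ for all $e$ and all $k\in\Z$.
The outcomes of $x'$ then lie in the bounding box of those of $x$, and no coordinate has larger variance. We call $x$
\emph{minimal} if no point dominated by it has smaller total variance. By compactness, every random point dominates a
minimal one.

\begin{lemma}\label{lem:round}
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda(A)$ is roundable, then $A$ has the EJ property.
\item Sections and direct sums of roundable lattices are roundable.
\item Two outcomes of a minimal random point of a fold differ by at most $2$ in every coordinate, and by at most $1$ in
every single.
\item A fold is roundable if its projection onto the pairs that are not even is roundable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $z\in P'$. For each inequality $x_e\ge k$ or $x_e\le k$ defining $P$, take the tolerance $(e,k,|z_e-k|)$.
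Admissibility amounts to Chv\'atal cuts with multipliers in $\{0,\frac12\}$. A random point that meets this demand
satisfies each inequality with probability $1$.

(b) For a contraction, add the tolerances $(e,0,0)$ for the contracted coordinates. The other claims are clear.

(c) Given two outcomes $x,x'$ that violate the claim, apply Lemma~\ref{lem:fold}(b) to $x-x'$. Move equal masses from $x$
and $x'$ to $\frac12(x+x'\pm w)$. This gives a dominated point of smaller variance.

(d) A random point of a projection can be lifted so as to have mean $z$: lift its outcomes arbitrarily, and add an
independent random vector from the kernel. We may take the lift to be minimal. By (c), each remaining coordinate takes
its values in two consecutive integers or two consecutive even integers. So $\E|x_e-k|=|z_e-k|$, unless $e$ is even and
$k$ is the odd integer in between. In that case $\E|x_e-k|=1\le d$ by admissibility.
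\end{proof}

\subsection{Three basic classes}

We use the following form of a result of Appa and Kotnyek~\cite{AK} (see~\cite[Lemma~3.1]{DP}). Let $A$ be THM. A point of
$P$ lies in $P'$ if every set of defining inequalities whose slacks have an odd sum on all of $\Z^n$ has total slack at
least $1$ at that point.

A \emph{flow lattice} is $\{x\in\Z^E:Nx=0\}$, where $N$ is integral and its columns have $\ell_1$-norm at most $2$. A
\emph{signed lattice} is $\{N\psi:\psi\in\Z^V\}$, where the rows of $N$ satisfy this bound. Both are folds. The
\emph{signed graph} of a signed lattice has an edge for each row with two nonzero entries, and the edge is \emph{odd} if
these entries are equal. An \emph{odd $K_4$} is a subdivision of $K_4$ in which each of the four triangles contains an
odd number of odd edges.

\begin{lemma}\label{lem:basic}
Flow lattices, and signed lattices with no odd $K_4$, are roundable.
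\end{lemma}

\begin{proof}
For each tolerance, introduce $s^+,s^-\ge0$ with $x_e-k=s^+-s^-$, and extend $z$ so that $s^++s^-=d$. In a flow lattice
this inserts two parallel edges into the edge $e$. In a signed lattice it adds a path of length two parallel to $e$ and of
the same parity, which creates no odd $K_4$. Choose all other bounds so that their slack at $z$ is at least $1$.

Adding $1$ to both $s^+$ and $s^-$ preserves all equations. So a set of these inequalities with odd slack sum contains
both or neither. Hence admissibility implies that $z$ lies in the Chv\'atal closure. By~\cite{EJ} or~\cite{GS}, it is the
mean of a random integral solution, and $\E|x_e-k|\le\E(s^++s^-)=d$.
\end{proof}

A \emph{chain} on $V$ is a random point of $\Z^V$ whose outcomes are totally ordered and differ by at most $2$ in each
coordinate. For $z\in\R^V$ and $p\in[0,1]^V$, there is a unique distribution of a chain $\psi$ with mean $z$ and
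$\Pr(\psi_v\text{ odd})=p_v$. Indeed, these data determine the marginals, and the order determines their coupling. It is
given by
\begin{equation}\label{eq:chain}
\psi_v=\Big\lfloor\frac{z_v-p_v}2+\theta\Big\rfloor+\Big\lfloor\frac{z_v+p_v}2+\theta\Big\rfloor,
\qquad\theta\text{ uniform in }[0,1).
\end{equation}
The next lemma is a probabilistic version of the extended formulation of~\cite{CGZ}.

\begin{lemma}\label{lem:chain}
Let $z\in\R^V$, and consider finitely many edges $uv$ on $V$, each with $k\in\Z$ and $d\ge|z_u-z_v-k|$. Let $\psi$ be a
chain on $U\subseteq V$ with mean $z_U$. Assume that $\Pr(\psi_u-\psi_v\not\equiv\sum k\pmod 2)\le\sum d$ for every walk
with ends $u,v\in U$. Then $\psi$ extends to a chain on $V$ with mean $z$ and $\E|\psi_u-\psi_v-k|\le d$ for every edge.
\end{lemma}

\begin{proof}
On $V\times\{\pm1\}$, join $(u,\epsilon)$ to $(v,(-1)^k\epsilon)$ with length $d$, for every edge. By assumption,
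$q(u,\epsilon):=\epsilon(p_u-\frac12)$ is $1$-Lipschitz on $U\times\{\pm1\}$. Extend $q$ to a $1$-Lipschitz function with
values in $[-\frac12,\frac12]$. Set $p_v:=\frac12(1+q(v,1)-q(v,-1))$ and use~\eqref{eq:chain}. For even $k$, comparing the
two floors separately gives
\[
\E|\psi_u-\psi_v-k|\le\max\{|z_u-z_v-k|,\ |p_u-p_v|\}\le d .
\]
For odd $k$, use that $\psi_v+1$ is given by~\eqref{eq:chain} with $z_v+1$ and $1-p_v$.
\end{proof}

A \emph{difference lattice} consists of the vectors of differences $\psi_u-\psi_v$, where $\psi\in\Z^V$ is required to be
even on a given set $U$. Lemma~\ref{lem:chain} with $p_U=0$ shows that difference lattices are roundable. These are the
lattices of~\cite{DZ}.

\section{Three patterns}\label{sec:patterns}

In this section we replace the four matrices of Theorem~\ref{thm:main} by three lattices. From now on, congruences are
modulo $2$ unless stated otherwise. For $u\in\Z^3$, put
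\[
e_1:=u_2-u_3,\qquad e_2:=u_3-u_1,\qquad e_3:=u_1-u_2 .
\]
The \emph{patterns} are the following lattices, where all variables are integral and $i=1,2,3$:
\begin{align*}
\Pi_4&:=\{(a-u_i,\ b-u_i)_i:\ b+u_1+u_2+u_3\equiv0\},\\
\Pi_6&:=\{(a-u_i,\ b-u_i,\ s_i)_i:\ s_i\equiv e_i,\ s_1+s_2+s_3=0\},\\
\Pi_7&:=\{(a-u_i,\ b-u_i,\ s_i)_i:\ s_i\equiv e_i\}.
\end{align*}
Substitute $a-u_i=\psi_0+\psi_i$ and $u_i-b=\psi_j+\psi_k$, where $\{i,j,k\}=\{1,2,3\}$. This shows that $\Pi_4$ is the
signed lattice of $K_4$ with all edges odd. The lattices of the four matrices arise by adding coordinates as follows:
\begin{equation}\label{eq:four}
\begin{array}{lll}
A_4:&\Pi_4&\text{with }\psi_0,\\
A_6:&\Pi_6&\text{with }\frac12(s_1-e_1),\ \frac12(s_2-e_2),\\
A_6^+:&\Pi_6&\text{with }\frac12(s_1-e_1),\ \frac12(s_2+e_2),\\
A_7:&\Pi_7&\text{with }\frac12(s_i-e_i),\ i=1,2,3.
\end{array}
\end{equation}

We also need the projection $\Pi_3:=\{(t,t+2y,t+2y',t+2y+2y')\}$ of $\Lambda(A_3)$. \emph{It is not a fold.} Indeed,
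Lemma~\ref{lem:fold}(b) applied to $(-1,1,1,3)$ would give $\pm(-1,1,1,-1)$, which is not in $\Pi_3$.

\begin{lemma}\label{lem:bad}
No pattern is roundable. A THM matrix whose lattice has a pattern as a section does not have the EJ property.
\end{lemma}

\begin{proof}
In $\Pi_4$, impose $\psi_i+\psi_j\le1$ and let $z$ be given by $\psi=\frac13\one$. All integral solutions satisfy
$\sum\psi_i\le1$, and $z$ does not.

In $\Pi_6$ and $\Pi_7$, impose $b\le u_i\le a$ and $s_i\le k_i$, where $k=(1,1,-1)$. Let $z$ be given by $u=0$,
$a=-b=\frac13$ and $s_i=k_i-\frac13$. For an integral solution, $\sum(k_i-s_i)$ is odd. It is at least $3$ if $a=b$, since
then all $s_i$ are even. So $2(a-b)+\sum(k_i-s_i)\ge3$, while the left-hand side is $\frac73$ at $z$.

In each case all slacks at $z$ equal $\frac13$, and the coordinates are nonzero and distinct modulo $2$. As
in~\cite[Lemma~3.2]{DP}, every odd subfamily therefore has total slack at least $1$. For the second claim, fix the
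contracted coordinates at $0$, and give the remaining bounds slack at least $1$.
\end{proof}

\begin{proposition}\label{prop:patterns}
If $A$ is folded and $\Lambda(A)$ has a pattern as a section, then $A$ has a minor equal to $A_4$, $A_6$, $A_6^+$ or $A_7$.
\end{proposition}

\begin{proof}
Choose a minor whose lattice $\Lambda$ projects onto some pattern $\Pi$, with as few coordinates as possible. By
Lemma~\ref{lem:minors}, every coordinate $y$ outside $\Pi$ is a parity coloop.

We first show that $|x_y|\le1$ for every elementary $x$. Otherwise $|x_y|=2$, and $|x_g|=1$ for some $g$ because $\Lambda$
is primitive. Write $2g$ in terms of a basis consisting of $y$ and coordinates where $x$ vanishes. The coefficients are
integers, and that of $y$ is $\pm1$. So $y$ is congruent to a sum of other coordinates, a contradiction.

The projection onto $\Pi$ is injective. Otherwise its kernel contains a vector with $x_y=1$ for some $y$, and we can
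contract $y$. Hence each $y$ is an integral linear function on $\Pi$ with values in $\{0,\pm1\}$ on elementary vectors. The
patterns have ranks $4,6,7$, and ranks $3,4,4$ modulo $2$. So there are $1$, $2$ and $3$ such coordinates $y$,
respectively.

If $\Pi=\Pi_4$, then $y=\sum c_i\psi_i$ with $\sum c_i$ odd. The elementary vectors $\psi=\delta_i$ and
$\psi=\one-2\delta_i$ give $|c_i|\le1$ and $|\sum_jc_j-2c_i|\le1$. So $y=\pm\psi_i$, and the minor is $A_4$.

Otherwise, write $2y=\alpha_aa+\alpha_bb+\sum\alpha_iu_i+\sum\beta_is_i$ with integral coefficients. The five
coefficients $\alpha$ sum to $0$. Since $y$ is integral, $\alpha_a$ and $\alpha_b$ are even and
$\alpha_i\equiv\beta_j+\beta_k$. Setting $u_i=2$, alone or together with $a=2$ or $b=2$, gives an elementary vector. So
$\alpha_i$, $\alpha_i+\alpha_a$ and $\alpha_i+\alpha_b$ lie in $\{0,\pm1\}$. Some $\alpha_i$ is even, and hence zero. So
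$\alpha_a=\alpha_b=0$, and $\sum\alpha_iu_i$ is $0$ or some $\pm e_i$.

If $\Pi=\Pi_6$, the elementary vectors $s=2(\delta_i-\delta_j)$ give $|\beta_i-\beta_j|\le1$. As $\sum s_i=0$, we get
$\pm2y=s_i\pm e_i$ for some $i$. The two parity coloops have different indices $i$. So the minor is $A_6$ or $A_6^+$.

If $\Pi=\Pi_7$, the elementary vectors $s=2\delta_i$ give $|\beta_i|\le1$. So $\pm2y$ is one of
\[
s_1\pm s_2\pm s_3,\qquad e_i\pm s_j\pm s_k,\qquad s_i\pm e_i .
\]
In the first case, contracting $y$ gives $\Pi_6$, against minimality. In the second, contracting $y$, $s_i$ and $a-u_i$
gives $\Pi_3$ on the coordinates $a-u_j,a-u_k,s_j,s_k$, which is impossible in a fold. So the third case occurs once for
each $i$, and the minor is $A_7$.
\end{proof}

\section{Pieces}\label{sec:pieces}

In this section we study when attaching regular lattices preserves roundability.

A \emph{piece} is a regular lattice $Z$ on $S\cup\Delta$ such that $Z|\Delta$ is the lattice of differences of the vectors
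in $\Z^U$, where $|U|\in\{2,3\}$. In a \emph{$2$-piece}, $\Delta$ is one coordinate. In a \emph{$3$-piece},
$\Delta=\{e_1,e_2,e_3\}$ is a triangle. Let $Y$ be a lattice that shares the coordinates $\Delta$ with $Z$ and satisfies
$Y|\Delta\subseteq Z|\Delta$. \emph{Attaching} $Z$ to $Y$ gives the lattice $Y\oplus_\Delta Z$ of all vectors that restrict
to vectors of $Y$ and of $Z$. The \emph{star} is the $3$-piece with $S=(a-u_i)_i$, and $\Theta$ is the $3$-piece with
$S=(a-u_i,\,b-u_i)_i$.

\subsection{Attaching good pieces}

Consider a demand for $Z$ with tolerances on $S$. It is admissible: an odd subfamily has $\sum\pm x_e=0$ for suitable signs,
so $\sum d\ge|\sum\pm k|\ge1$. Call a subfamily a \emph{path} for $uv\in\Delta$ if $\sum x_e\equiv x_{uv}$ on $Z$. Then
$x_{uv}=\sum\pm x_e$ for suitable signs, and the path \emph{induces} the tolerance $(uv,\sum\pm k,\sum d)$. If the
differences of a random $\psi\in\Z^U$ satisfy the induced tolerances, then
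\begin{equation}\label{eq:path}
\Pr\Big(\psi_u-\psi_v\not\equiv\sum k\Big)\le\sum d\qquad\text{for every path for }uv .
\end{equation}
We call $Z$ \emph{good} if the following holds for every such demand. If a chain $\psi$ on $U$ satisfies~\eqref{eq:path}
and its differences have mean $z_\Delta$, then these differences extend to a random point of $Z$ that meets the demand.

\begin{proposition}\label{prop:attach}
Let $Y$ be a roundable fold, and attach good pieces to it. For each triangle $\Delta$ that is used, assume that some
coordinate in $\Delta$ is even on $Y$, or that $Y\oplus_\Delta\Theta$ has no pattern as a section. Then the resulting
lattice is roundable.
\end{proposition}

\begin{proof}
Given an admissible demand, replace the tolerances in the pieces by the induced ones. This gives an admissible demand for
$Y$. Let $x$ be a minimal random point that meets it. It suffices to show that each $x_\Delta$ is the vector of differences
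of a chain. Then $x$ extends to all pieces, independently given $x$. For $2$-pieces this is Lemma~\ref{lem:round}(c), so
let $\Delta$ be a triangle.

\emph{The possible supports.} We represent the outcomes of $x_\Delta$ by vectors $u\in\Z^3$ modulo $\one$. Each $e_i$
ranges over at most three consecutive integers. So, up to translation and sign, all outcomes lie in the ordered set
\[
(0,0,0),\ (1,0,0),\ (2,0,0),\ (2,1,0),\ (2,2,0),\ (2,2,1),
\]
or all lie in the hexagon $\{0,\pm\delta_1,\pm\delta_2,\pm\delta_3\}$. In the first case we are done. Suppose that some
$\delta_i$ and some $-\delta_j$ do not occur. Up to permuting indices, the outcomes then lie in one of the ordered sets
\[
(0,0,0),(1,0,0),(1,1,0),(1,1,2),(1,2,2)\quad\text{and}\quad(0,1,0),(1,1,0),(1,1,1),(2,1,1),(2,1,2),
\]
and again we are done. So we may assume that there are outcomes $x^1,x^2,x^3$ with $u=\delta_1,\delta_2,\delta_3$, after a
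translation. Then no coordinate in $\Delta$ is even, and we must find a pattern.

\emph{Three parallel coordinates.} Fix $i$. The coordinate $e_i$ has some value $c$ at $x^i$, and the values $c\pm1$ at the
other two points. Consider the mean of the three points, with the tolerances $(f,k,\frac13\sum_j|x^j_f-k|)$ for all
coordinates $f$ and all $k$ with $\min_jx^j_f\le k\le\max_jx^j_f$. Add the tolerance $(e_i,c,0)$. If this demand were
admissible, a point that meets it could replace equal masses of $x^1,x^2,x^3$ and decrease the variance of $x$.

So there is an odd subfamily with $\sum d<1$, and it contains $(e_i,c,0)$. Over its other members, $\sum|x^j_f-k|$ is odd
for $j=i$ and even for $j\ne i$. These three numbers add up to less than $3$, so they are $1,0,0$. Let $C$ be the set of
coordinates on which $x^1,x^2,x^3$ agree. We have found a coordinate $s_i$ such that $s_i\equiv e_i$ on $Y/C$, and such
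that $s_i$ has the same value at the points $x^j$ with $j\ne i$ and differs by one at $x^i$.

Let $Y_0$ be the projection of $Y/C$ onto $(e,s)$. After negating some $s_i$, the differences $x^i-x^j$ show that $Y_0$
contains $V:=\{(e,s):s=u\in\Z^3,\ \sum u_i=0\}$.

\emph{The lattice $Y_0$.} All coordinates of $Y_0/\Delta$ are even. By Lemma~\ref{lem:fold}, $Y_0/\Delta=2K$ for a regular
lattice $K\subseteq\Z^3$. The lattice $V|\Delta$ has index $3$ in the lattice of all differences. So $Y_0|\Delta$ is the
whole lattice of differences, by Lemma~\ref{lem:fold}(c). It follows that $Y_0$ consists of all integral vectors with
$s\equiv e$ in the span of $V$ and $0\times K$.

Choose $w\in Y_0$ with $u=\delta_1$. The vector $3w-(2x^1-x^2-x^3)$ has $e=0$ and $s\equiv\one\pmod 3$. So the
coefficients of each $\{0,\pm1\}$-relation of $K$ sum to $0$ modulo $3$. Since $K$ is regular, this leaves four
possibilities up to symmetry:
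\[
K=\Z^3,\qquad K=\{k_1+k_2+k_3=0\},\qquad K=\Z\one,\qquad K=\{k_1=k_2\}.
\]
In the last case $s_1-s_2=e_3$ on $Y_0$. Contracting $s_3$ then gives $\Pi_3$ on $e_1,e_2,s_1,s_2$, which is impossible. In
the first two cases, $Y_0\oplus_\Delta\Theta$ projects onto $\Pi_7$ and $\Pi_6$. In the third case $s_i=u_i-b'$ for some
$b'$ with $\sum s_i$ even, and the coordinates $s_i$ and $a-u_i$ give $\Pi_4$.
\end{proof}

\subsection{Which pieces are good}

When we assemble a piece from other lattices, we may omit coordinates that are functions of the remaining ones. A
\emph{flow piece} is a $3$-piece obtained by attaching $2$-pieces to the lattice of circulations of a digraph, where
$\Delta$ consists of the edges at a vertex of degree three.

\begin{lemma}\label{lem:good}
\begin{enumerate}[label=(\alph*)]
\item All $2$-pieces and all flow pieces are good.
\item Let $U\subseteq V$. A piece obtained by attaching good pieces to the lattice of all differences on $V$ is good.
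\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Z^+:=\{(x,p)\in Z\times\Z^U:\ x_{uv}\equiv p_u-p_v\text{ for all }uv\in\Delta\}$. We first show that $Z$ is good
if $Z^+$ is roundable. Take a demand and a chain $\psi$ as in the definition, and let $\bar p_u:=\Pr(\psi_u\text{ odd})$.
Prescribe the mean $\bar p_u$ for $p_u$, and add the tolerances $(p_u,0,\bar p_u)$ and $(p_u,1,1-\bar p_u)$. The new demand
is admissible, by~\eqref{eq:path} and the union bound. A point $(x,p)$ that meets it has $p\in\{0,1\}^U$. Choose a random
$\phi\equiv p$ with differences $x_\Delta$ and with $\E\phi=\E\psi$.

We now uncross. Let $(x,\phi)$ and $(x',\phi')$ be outcomes, let $j\in\{0,2\}$, and put $m_u:=\min\{\phi_u-\phi'_u,j\}$.
Write $x-x'$ as a sum of conforming $\{0,\pm1\}$-vectors. Their nonzero restrictions to $\Delta$ come from the level sets of
$\phi-\phi'$. So some partial sum $w$ restricts to the differences of $m$. Move equal masses from the two outcomes to
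$(x-w,\phi-m)$ and $(x'+w,\phi'+m)$. This preserves the demand, the mean of $\phi$ and the numbers $\Pr(\phi_u\text{ odd})$.
For $j=2$ it decreases $\E\|\phi\|^2$ if some $\phi_u-\phi'_u\ge3$. For $j=0$ it keeps $\E\|\phi\|^2$, and it increases
$\E(\sum\phi_u)^2$ if $\phi$ and $\phi'$ are incomparable. So a lexicographically extremal $\phi$ within the original
bounding box is a chain. By uniqueness, it is distributed as $\psi$.

Next, we show that $Z^+$ is roundable if $Z$ is a $2$-piece. Introduce variables $s^\pm\ge0$ as in Lemma~\ref{lem:basic},
and let $g:=x_{uv}-p_u+p_v$. This is a TU system, and $Z^+$ is defined by the condition that $g$ is even. Its slices with
$g$ fixed at an integer are integral. Write $g(z)=2(m+\lambda)$ with $m\in\Z$. We may assume that $0<\lambda<1$.

It suffices to find a point $z'$ with $g(z')=2m+2$ and $0\le\lambda s(z')\le s(z)$. Indeed, $(z-\lambda z')/(1-\lambda)$ is
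then feasible and has $g=2m$. By Farkas' lemma, we only need to check the relations of minimal support among $s$ and $g$.
Those without $g$ are satisfied by $z$ itself. The others read $s(K^+)-s(K^-)=g-2m+c$ with $c\in\Z$, and they require
\[
-s(K^-)\le\lambda(2+c)\le s(K^+)\qquad\text{at }z .
\]
If $c\ne-1$, this holds because $\lambda(2+c)$ lies between $0$ and $2\lambda+c$. If $c=-1$, it is equivalent to
$s(K^+)+s(K^-)\ge1$, which follows from admissibility.

Finally, let $Z$ be a flow piece. The conservation equation at the vertex $\Delta$ is redundant. Replace it by the three
equations $x_{uv}-p_u+p_v-2y_{uv}=0$. This exhibits $Z^+$ as a projection of a flow lattice with $2$-pieces attached. It is
roundable by Lemma~\ref{lem:basic} and Proposition~\ref{prop:attach}.

(b) Apply Lemma~\ref{lem:chain} to the given and the induced tolerances on the pairs of $V$. Its assumption follows
from~\eqref{eq:path} and admissibility. The resulting chain on $V$ extends to each attached piece.
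\end{proof}

We recall some facts about a regular matroid on $E$. Let $\lambda(F):=r(F)+r(E\setminus F)-r(E)$, and call $F$ \emph{deep}
if $r(F)>\lambda(F)$. For the first two facts see~\cite{Sey,Tru}.
\begin{enumerate}[label=(S\arabic*)]
\item Suppose that $\lambda(F)\le1$, or that the matroid is $3$-connected, $\lambda(F)=2$, and both sides have at least
three elements. Then the intersection of the spans of the two sides is spanned by a set $T$ that is empty, one function, or
a triangle, and adding $T$ as coordinates keeps the lattice regular. Two vectors that agree on $T$ can be \emph{spliced}:
some vector agrees with the first on $F\cup T$ and with the second elsewhere.
\item A $3$-connected regular matroid is graphic, cographic or $R_{10}$, or it has an $R_{12}$ minor and a set $F$ with
$\lambda(F)=2$ and $|F|,|E\setminus F|\ge6$.
\item In a $3$-connected regular matroid of rank at least $3$, every triangle is a triangle of an $M(K_4)$
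minor~\cite{Oxley}. If the matroid is not cographic, every triad is a triad of an $M(K_{3,3})$ minor. The latter is the
dual form of a theorem of Asano, Nishizeki and Seymour~\cite{ANS}.
\end{enumerate}
A \emph{subpiece} of a $3$-piece $Z$ is a $3$-piece $Z'$ such that $Z$ arises by attaching $Z'$ to a regular lattice that
contains $\Delta$.

\begin{lemma}\label{lem:pieces}
Let $Z$ be a $3$-piece.
\begin{enumerate}[label=(\alph*)]
\item Either $Z$ consists of $2$-pieces attached to $\Delta$, or it has the star as a section, with the same $\Delta$.
\item If $Z$ is not a flow piece, then it has a good subpiece that has $\Theta$ as a section, with the same triangle.
\end{enumerate}
\end{lemma}

\begin{proof}
By (S1), $Z$ arises by attaching $2$-pieces to a $3$-connected section $Z_0$ that contains $\Delta$. Here direct summands
count as parts of $2$-pieces. So (a) follows from (S3).

For (b), choose a subpiece of minimum rank that is not a flow piece, and call it $Z$. Attach the star to $Z_0$. If the
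result were cographic, the star would be a triangle of the graph. Since $Z_0$ is $3$-connected, contracting this triangle
would leave $\Delta$ as the set of edges at a vertex, and $Z$ would be a flow piece. So by (S3) the star is a vertex of an
$M(K_{3,3})$ minor. The rest of this minor is $\Theta$.

It remains to show that $Z$ is good. Write $Z$ as a simple regular lattice $Z_1\supseteq\Delta$ with $2$-pieces and
$3$-pieces attached, where the $3$-pieces have smaller rank than $Z$ and the rank of $Z_1$ is minimum. These $3$-pieces are
flow pieces. The lattice $Z_1$ has no partition into two deep sets with $\lambda\le2$. Otherwise take one with $\lambda$
minimum. One side spans $\Delta$, and by (S1) the other side, with the pieces attached to it, forms a new piece.

By (S2), and since $R_{10}$ has no triangle, $Z_1$ is graphic or cographic. If it is graphic, then $Z$ is good by
Lemma~\ref{lem:good}. Otherwise $Z_1$ has rank more than $2$, and each of its triangles is the set of edges at a vertex.
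Merge the pieces attached to the same triangle. No piece of rank more than $2$ is attached to $\Delta$, since otherwise we
could take $Z_1=\Delta$. Substituting the digraphs of the pieces for the corresponding vertices shows that $Z$ is a flow
piece, a contradiction.
\end{proof}

\section{Folded matrices}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}, in the following form.

\begin{proposition}\label{prop:main}
Every primitive fold with no pattern as a section is roundable.
\end{proposition}

Suppose not. Let $\Lambda\subseteq\Z^E$ be a counterexample that is the fold of $(R,\sigma)$, where $R$ has as few
coordinates as possible. We let $\sigma$ act on all linear functions on $R$.

\subsection{Reductions}

\begin{lemma}\label{lem:omit}
No pair is even, and every section of $\Lambda$ that omits a pair is roundable.
\end{lemma}

\begin{proof}
Each coordinate of a pattern has the value $2$ on some elementary vector, so it cannot be a single. Hence halving an even
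pair creates no pattern. The halved lattice is roundable by minimality, and then so is $\Lambda$, by
Lemma~\ref{lem:round}(b,d).

Proper contractions are roundable by minimality. So it suffices to show that $\Lambda|(E\setminus e)$ is primitive for each
pair $e=\{i,i'\}$. Otherwise $e$ is a parity coloop and $\delta_e\notin\Lambda$. Then some vector $x+\sigma x$ of $R$ is odd
exactly on $i$ and $i'$. So $R$ contains $\delta_i+\delta_{i'}$ or $\delta_i-\delta_{i'}$. The first would give
$\delta_e\in\Lambda$. In the second case, $R/i'$ with $i$ fixed by the involution has the same fold, against minimality.
\end{proof}

A \emph{symmetric split} is a partition of the coordinates of $R$ into two $\sigma$-invariant sides, together with a set $T$
of linear functions on $R$ with the following properties. It is empty, one function or a triangle, and it is
$\sigma$-invariant up to signs. Adding it keeps $R$ regular, and vectors that agree on it can be spliced. We call $T$
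\emph{twisted} if it is a triangle $\{t,\sigma t,t-\sigma t\}$.

\begin{lemma}\label{lem:split}
In a symmetric split, either one side contains no pair, or $T$ is twisted and one side contains only one pair.
\end{lemma}

\begin{proof}
Suppose not, and let $(E_1,E_2)$ be the corresponding partition of $E$. If $T$ is twisted, add the pair $e=\{t,\sigma t\}$
to $\Lambda$. Otherwise add the $\sigma$-fixed members of $T$ as singles. In both cases the new coordinates span the
$\sigma$-fixed functions in the span of $T$. Since $\Lambda$ is primitive, vectors that agree on them can be spliced.

Let $\Lambda_i$ be the projection onto $E_i$ and the new coordinates, and fix an admissible demand. By
Lemma~\ref{lem:omit}, its part on $E_i$ is met by a random point of $\Lambda_i$ with the prescribed mean. It suffices to
choose these two points with the same distribution on the new coordinates.

Suppose that $T$ is not twisted. By Lemma~\ref{lem:round}(c), minimal points take values on $T$ among the vertices of a unit
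interval or of a unit triangle. So the distribution on $T$ is determined by the mean, and we are done.

Now let $T$ be twisted, and let $\Gamma:=\{(e,s)\in\Z^2:e\equiv s\}$. Call side $i$ \emph{rough} if $e$ is even and nonzero
on $\Lambda_i/C$ for some $C\subseteq E_i$. A minimal such $C$ is nonempty, since $e$ takes odd values. For $s\in C$, the
projection of $\Lambda_i/(C\setminus s)$ onto $(e,s)$ is then $\Gamma$, by Lemma~\ref{lem:fold}(c).

Let $\mu_0$ be the distribution with mean $z_e$ on two consecutive integers. \emph{A side that is not rough can realize
$\mu_0$.} Indeed, suppose that two outcomes $x,x'$ of a minimal point have $x_e-x'_e=2$. Some $w\in\Lambda_i$ with support
inside that of $x-x'$ has $w_e=1$. Applying Lemma~\ref{lem:fold}(b) to $x-x'-2w$, we can decrease the variance as in
Lemma~\ref{lem:round}(c).

Choose $p\in[0,1]$ such that the following holds for all subfamilies of the tolerances. If $\sum(x_f-k)\equiv e$, then
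$p\le\sum d$; if $\sum(x_f-k)\equiv e+1$, then $1-p\le\sum d$. This is possible by admissibility. Let $\mu$ be the
distribution on three consecutive integers that has mean $z_e$ and is odd with probability $p$.

\emph{If side $1$ is rough, then side $2$ can realize $\mu$.} Indeed, $\Lambda_2$ together with a coordinate $s\equiv e$ is a
fold. Its projection onto $E_2\cup s$ is a section of $\Lambda$ that omits a pair, so it is roundable. Add the tolerances
$(s,0,p)$ and $(s,1,1-p)$, meet the demand, and take a minimal lift.

This settles the cases in which both sides or neither side is rough. So assume that only side $1$ is rough. If $e$ is not
a function of $E_2$ on $\Lambda_2$, then $\Lambda_2/E_2=\Z$, and $\Lambda$ is the direct sum of two roundable lattices.
Otherwise take a minimal subset of $E_2$ that spans $e$, and contract all of it except one coordinate $s$. As side $2$ is
not rough, $e$ still takes all integral values, and $s=\pm e$ or $s=\pm2e$. The latter, together with $\Gamma$ from side
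$1$, gives a section with an elementary vector $(4,0)$. So $s=\pm e$.

Thus $\Lambda_1$ is a section of $\Lambda$ that omits a pair, and it is roundable. Add the tolerances
$(e,k,\E_\mu|x_e-k|)$ for the three integers $k$ that carry $\mu$. The demand stays admissible by the choice of $p$. So side
$1$ realizes a distribution dominated by $\mu$. This distribution is a mixture of $\mu$ and $\mu_0$, and side $2$ can
realize every such mixture.
\end{proof}

A piece $Z$ is \emph{mirrored} in $R$ if $R$ arises from a regular lattice $R'$ with an involution by attaching $Z$ at a set
$T$ and a copy $\sigma Z$ at $\sigma T$. Here $T$ consists of functions on $R$, and $T$ and $\sigma T$ are omitted
afterwards. Let $Y$ be the fold of $R'$, and let $\Delta$ consist of the pairs $\{g,\sigma g\}$ with $g\in T$, using
duplicate coordinates if necessary. Then $\Lambda$ is $Y\oplus_\Delta Z$ with $\Delta$ omitted. To lift a vector of this
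sum, lift its part in $Y$, extend this lift arbitrarily to $\sigma Z$, and put the remainder in $Z$. Since every integral
vector of differences on $\Delta$ extends to $Z$, the lattice $Y$ is primitive.

\begin{lemma}\label{lem:flow}
Every mirrored $3$-piece of $R$ is a flow piece.
\end{lemma}

\begin{proof}
Otherwise, by Lemma~\ref{lem:pieces}(b), some mirrored $3$-piece $Z$ is good and has $\Theta$ as a section. Contracting
$a-u_1$ and $b-u_2$ in $\Theta$ leaves copies of $e_1,e_2,e_3$. So $Y$ is a section of $\Lambda$. As $R'$ is smaller than
$R$, the lattice $Y$ is roundable. The patterns found in the proof of Proposition~\ref{prop:attach} neither retain nor
contract coordinates of $\Delta$, so they would be sections of $\Lambda$. That proof therefore shows that $\Lambda$ is
roundable, a contradiction.
\end{proof}

\subsection{The center}

A \emph{branch} is a side of a symmetric split as in the conclusion of Lemma~\ref{lem:split}. Write $R$ as a simple regular
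lattice $R_0$, the \emph{center}, with mirrored pieces and branches attached. The coordinates of $R_0$ are functions on $R$
that are permuted by $\sigma$ up to signs. Every coordinate of $R$ lies in a piece or in a branch, or equals a coordinate of
$R_0$ up to sign. Choose such a description with $R_0$ of minimum rank.

Let $F$ be a set of coordinates of $R_0$ to which (S1) applies. Neither of the following can happen:
\begin{enumerate}[label=(\roman*)]
\item $F$ is deep and $F\cap\sigma F=\emptyset$;
\item $F$ and its complement are deep, and $\sigma F=F$.
\end{enumerate}
Indeed, assign each attachment to the side that contains most of its attaching set; that side spans this set. In case (i),
$F$ becomes a mirrored piece. In case (ii) we get a symmetric split, and one side becomes a branch. In both cases the rank
of the center drops. A nonempty piece whose coordinates are independent of the rest would be a regular direct summand of
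$\Lambda$, which is excluded by Lemmas~\ref{lem:round} and~\ref{lem:omit}.

\begin{lemma}\label{lem:center}
The matroid of $R_0$ is $3$-connected, and it is graphic, cographic or $R_{10}$. If it is cographic and not graphic, then
each of its triangles is the set of edges at a vertex.
\end{lemma}

\begin{proof}
For a set $F$, put $D:=F\setminus\sigma F$ and $I:=F\cap\sigma F$, and let $O$ be the complement of $F\cup\sigma F$. By
submodularity and symmetry of $\lambda$,
\[
\lambda(D)\le\lambda(F),\qquad\lambda(I)+\lambda(O)\le2\lambda(F).
\]
Suppose that $F$ and its complement are deep, with $\lambda(F)\le1$ minimum. By (ii), $D\ne\emptyset$. By (i),
$r(D)\le\lambda(F)$. So $\lambda(F)=1$ and $|D|=1$. Then $I$ and $O$ are nonempty and $\lambda(I)=\lambda(O)=1$. By (ii),
$|I|=|O|=1$. So the matroid is a circuit of size four, and $D\cup\sigma D$ contradicts (ii). Hence it is $3$-connected.

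Suppose that the last outcome of (S2) holds. By (i), $r(D)\le2$, so $|D|\le3$. Then $|I|,|O|\ge3$ and
$\lambda(I)=\lambda(O)=2$. By (ii), $I$ and $O$ have rank $2$. So the matroid is a disjoint union of four triangles. It has
twelve elements, so it equals $R_{12}$. But $R_{12}$ has only two triangles.

In the cographic case, $\sigma$ is induced by an automorphism $\tau$ of the graph, by Whitney's theorem. A triangle is a
cut of size three, and two such cuts of a $3$-connected graph do not cross. So the cut has a shore $X$ with $\tau X=X$ or
$\tau X\cap X=\emptyset$. If both shores have more than one vertex, then both contain cycles, and the edges inside $X$
contradict (i) or (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:pieces}(a), we may assume that every attached $3$-piece has the star as a section. We discard the empty
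$2$-pieces. In each remaining $2$-piece, $\Delta$ is a function of the other coordinates.

Let $Y$ be the fold obtained by replacing all pieces by their sets $\Delta$. Then $\Lambda$ is a projection of $Y$ with the
pieces attached, and the pieces are good by Lemmas~\ref{lem:good} and~\ref{lem:flow}. We verify the assumptions of
Proposition~\ref{prop:attach}, which gives a contradiction.

By Lemma~\ref{lem:round}(d), we may ignore singles and even coordinates when we prove roundability. The other coordinates of
$Y$ are of two kinds. The first are functions $\bar g:=g+\sigma g$, where $g$ is a coordinate of $R_0$. The second are the
pairs $s$ in branches at twisted triangles $\{t,\sigma t,t-\sigma t\}$. Such an $s$ is tied to the rest only through the
projection onto $(\bar t,s)$. By Lemmas~\ref{lem:fold}(c) and~\ref{lem:omit}, either $s$ is unconstrained, or $s=\pm\bar t$,
or its only constraint is $s\equiv\bar t$. Only the last possibility needs attention.

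If $R_0$ is graphic or cographic, then $\sigma$ acts on it as $\epsilon\tau$, where $\tau$ is an automorphism of the graph
with $\tau^2=\mathrm{id}$ and $\epsilon=\pm1$. This follows from Whitney's theorem and connectivity. In the graphic case,
$R_0$ consists of differences of a potential $\pi$. The $\bar g$ are then the corresponding differences of
$\psi:=\pi+\epsilon\,\pi\circ\tau$.

\emph{Case 1: $R_0$ is graphic and $\epsilon=1$.} The function $\psi$ is an arbitrary integral function on the orbits of
$\tau$ that is even on the fixed vertices. A twisted triangle has vertices $o,v,\tau v$ with $o$ fixed. A coordinate
$s\equiv\psi_v-\psi_o$ is the difference between $v$ and a new even vertex. So $Y$ reduces to a projection of a difference
lattice. The same holds for each fold $Y\oplus_\Delta\Theta$. These lattices are roundable, so they have no pattern as a
section.

\emph{Case 2: $R_0$ is graphic and $\epsilon=-1$.} Now $\psi_{\tau v}=-\psi_v$, and $\psi$ vanishes on the fixed vertices.
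An edge joining $v$ and $\tau v$ is fixed by $\sigma$, so no triangle is twisted. Hence $Y$ and each $Y\oplus_\Delta\Theta$
reduce to signed lattices. By Lemma~\ref{lem:basic}, it suffices to show that these have no odd $K_4$.

Suppose that $W$ is an odd $K_4$. For a $3$-piece, let $G$ be the subgraph formed by its triangle, together with $\Theta$ if
that is attached there. Then $G$ meets the rest in at most three vertices. If there are at most two, then $W\cap G$ is at
most one path, which can be replaced by an edge of the triangle.

If there are three, then $G$ has no odd cycle. An even cycle of $W$ passes through all four branch vertices. If it were in
$G$, both of its diagonals would have to leave $G$, which needs four vertices of attachment. So the edges of $W$ in $G$, if
any, form a tree whose leaves are vertices of attachment.

In both situations, $W\cap G$ can be replaced by a minor of the star. Each $3$-piece has the star as a section, and each
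$2$-piece has a copy of its edge as a section. So $\Pi_4$ is a section of $\Lambda$, a contradiction.

\emph{Case 3: $R_0$ is $R_{10}$.} The automorphism group of $R_{10}$ is $S_6$, acting on the ten partitions of a six-element
set into two triples. Every involution fixes such a partition. So $\sigma g=\pm g$ for some $g$. The coordinate $\bar g$ is
even and may be ignored. Since $R_{10}\setminus g=M(K_{3,3})$, Cases 1 and 2 apply.

\emph{Case 4: $R_0$ is cographic and not graphic.} By Lemma~\ref{lem:center}, each $3$-piece is attached at a vertex $v$.
If $\tau v\ne v$, merge the pieces at $v$ into one, which is a flow piece by Lemma~\ref{lem:flow}. Substitute its digraph
for $v$, and the mirror image for $\tau v$. This enlarges the graph, and we redefine $Y$ accordingly. Each remaining
$3$-piece is attached at a fixed vertex, so one of its coordinates $\bar g$ is even. It remains to show that $Y$ is
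roundable.

The vectors $(\bar g)$ are exactly the $\sigma$-invariant circulations that are even on the $\sigma$-fixed edges. Indeed,
such a circulation extends symmetrically over the mirrored pieces. On the attaching set of a branch it has the form
$w+\sigma w$, and $w$ extends over the branch. We obtain a $\sigma$-invariant vector of $R$ that is even on the fixed
coordinates. Since $\Lambda$ is primitive, this vector equals $x+\sigma x$ for some $x\in R$.

Take one variable for each edge orbit, halved on the $\sigma$-fixed edges, and one conservation equation for each vertex
orbit. At a fixed vertex this equation is trivial if $\epsilon=-1$, and it can be divided by $2$ if $\epsilon=1$. The
columns of the resulting system have $\ell_1$-norm at most $2$.

A twisted triangle lies at a fixed vertex and forces $\epsilon=-1$. So the column of $\bar t$ has norm at most $1$, and we
may add the equation $\bar t-s-2y=0$. A further branch at this triangle is tied to $s$ in the same way. Hence $Y$ reduces to
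a projection of a flow lattice, which is roundable by Lemma~\ref{lem:basic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $A$ has one of the four minors, then it does not have the EJ property, by~\eqref{eq:four} and Lemma~\ref{lem:bad}.
Otherwise combine Propositions~\ref{prop:patterns} and~\ref{prop:main} with Lemma~\ref{lem:round}(a).
\end{proof}

\section{Doubled columns}\label{sec:double}

In this section we prove Theorem~\ref{thm:double} and Corollary~\ref{cor:double}. We need the following result, which
rests on the excluded-minor theorem of Mayhew, Oporowski, Oxley and Whittle~\cite{MOOW}.

\begin{theorem}[Choi and Vall\'ee~{\cite[Corollary~1.2]{CV}}]\label{thm:CV}
Let $X\in\{\pm1\}^{n\times n}$ satisfy $|\det X|=2^n$. If every nonzero subdeterminant of order $k<n$ has absolute value
$2^{k-1}$, then $n\in\{4,6\}$.
\end{theorem}

For a regular lattice $Z$ on $H\cup L$, let
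\[
\Lambda(Z,L):=\{(x_H,\tfrac12x_L):x\in Z,\ x_L\text{ even}\},\qquad R(Z,L):=\{(x,x')\in Z^2:x_L=x'_L\}.
\]
The coordinates of $R=R(Z,L)$ are those in $L$ and two copies $h,h'$ of each $h\in H$. Let $\sigma$ exchange the copies.
Then $\Lambda(Z,L)=\{(x_H+x'_H,x_L):(x,x')\in R\}$. The matrices in Theorem~\ref{thm:double} have the lattices
$\Lambda(Z,L)$ and $R(Z,L)$, where $Z=\Lambda((A_H\ \ A_L))$ and $L$ indexes the columns of $A_L$. So (b) implies (c). Also,
(c) implies (a), because $\Pi_3$ is not a fold.

Assume now that $R$ is not regular. We may contract any coordinate of $Z$, delete a coordinate in $H$, delete a coordinate
in $L$ that is spanned by the rest of $L$, or move to $L$ a coordinate that is spanned by $L$. By Lemma~\ref{lem:minors},
these are minor operations on $\Lambda(Z,L)$. Apply them as long as $R$ stays nonregular. We show that then
$\Lambda(Z,L)=\Lambda(A_3)$.

Call a basis of $R$ \emph{bad} if its determinant exceeds $1$. By minimality, no $h\in H$ is spanned by $L$, and no nonzero
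vector of $Z$ is supported on a single $h$. Moreover, \emph{every bad basis avoids $L$ and contains exactly one copy of
each $h\in H$}. Otherwise we could contract or delete a coordinate. It follows that $L$ is independent. We have $|L|\ge2$,
since direct sums and parallel connections preserve regularity.

Fix a bad basis $B=(b_h)_{h\in H}$, and write the other coordinates as $\sigma b=Qb$ and $x_L=Nb$. Call $x\in Z$
\emph{heavy} if $x_L=0$. In that case $(x,0)$ and $(0,x)$ lie in $R$.

\begin{lemma}\label{lem:half}
The basis $B$ has determinant $2$, and all entries of $Q$ and $N$ are $\pm\frac12$. Every subdeterminant of $\binom QN$
that is not a principal subdeterminant of $Q$ lies in $\{0,\pm\frac12\}$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the determinant of $B$. The subdeterminants in question correspond to bases that are not bad, so they lie
in $\{0,\pm1/\kappa\}$. The matrix $N$ has a nonzero $2\times2$ subdeterminant. So $1/\kappa\le2/\kappa^2$, and $\kappa=2$.

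Hence the nonintegral entries form a submatrix, and all other entries off the diagonal of $Q$ vanish. An integral column
would give a vector of $Z$ supported on one $h$. An integral row would give a zero coordinate in $L$, or make $h'$ a
multiple of $h$ or conversely. The latter is impossible because some heavy vector is nonzero at $h$.
\end{proof}

A \emph{flip} is a nonempty set $D\subseteq H$ whose principal submatrix $Q_D$ has determinant $\pm1$. Equivalently,
replacing $b_h$ by $\sigma b_h$ for all $h\in D$ gives a bad basis $B_D$. In particular, $H$ is a flip.

The vector with $b=2\delta_h$ is odd exactly outside $B$. Adding the corresponding vector for $B_D$ and reducing modulo $2$,
we see that \emph{every flip is the support of a heavy $\{0,\pm1\}$-vector $d$}. Each of $(d,0)$ and $(0,d)$ has a positive
even number of nonzero coordinates in $B$, because $N$ vanishes on it.

\begin{lemma}\label{lem:four}
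Every minimal flip has four elements.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:CV} applies to $2Q_D$, so suppose that $|D|=6$. Choose signs so that $d=\one$ on $D$. We may assume that
$B$ uses the first copy for two elements of $D$. Let $R_D$ be the lattice of rank $6$ defined by $b_h=0$ for all $h\notin D$.

A vector of $R_D$ that vanishes on the second copy of $D$ has at most two nonzero coordinates in $B$, and it vanishes on a
row of $Q$. So it is a multiple of $(d,0)$. Using $B_D$, we get the same statement with the copies exchanged. Hence each copy
of $D$ has rank $5$ on $R_D$, and the vectors of $R_D$ that vanish on $L$ are spanned by $(d,0)$ and $(0,d)$.

Choose $y_1,\dots,y_4\in L$ that are independent on $R_D$, and choose $g\in D$. On $R_D$, write $h=g+p_h\cdot y$ and
$h'=g'+p'_h\cdot y$ for $h\in D$. Bases that meet $L$ have determinant $1$. So the points $p_h$ are vertices of a unit cube,
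and so are the points $p'_h$. The $p_h$ are distinct, by Lemma~\ref{lem:half} applied to $B$ and $B_D$.

By the Sauer--Shelah lemma, six vertices of a $4$-cube project onto all four vertices of some coordinate square, say that of
$y_1,y_2$. The $p'_h$ affinely span $\R^4$, so two of them project onto a diagonal of their square. Take the two
corresponding second copies, and two first copies whose points form a diagonal in the other direction. Together with $y_3$,
$y_4$ and the $b_h$ with $h\notin D$, they form a bad basis that meets $L$, a contradiction.
\end{proof}

Call a flip with four elements a \emph{block}. A block has two \emph{halves} $\alpha,\bar\alpha$ of size two, according to
the copy used by $B$. Consider a family of disjoint blocks, and choose signs so that each vector $d$ equals $\one$ on its
block. The vectors $(d,0)$ and $(0,d)$ give
\begin{equation}\label{eq:half}
Q\one_\alpha=\one_{\bar\alpha},\qquad N\one_\alpha=0\qquad\text{for every half }\alpha .
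\end{equation}
For halves $\alpha=(g,h)$ and $\beta=(k,l)$, put $u_\alpha:=b_g-b_h$ and $\bar Q_{\alpha\beta}:=Q_{gk}-Q_{hk}$. Then $\bar Q$
is the $\{0,\pm1\}$-matrix that $Q$ induces on the union of the blocks, modulo the vectors $\one_\alpha$. We have
$\bar Q_{\alpha\bar\alpha}=0$ by~\eqref{eq:half}. We have $\bar Q_{\alpha\alpha}=\pm1$ because blocks are flips.

\begin{lemma}\label{lem:triangular}
The matrix $\bar Q$ is triangular for some order of the blocks. In particular, a union of disjoint blocks is a flip.
\end{lemma}

\begin{proof}
Let $\beta$ be a half outside the block $D=\alpha\cup\bar\alpha$. The entries $\bar Q_{\alpha\beta}$ and
$\bar Q_{\bar\alpha\beta}$ are both zero or both nonzero. Otherwise a column in $\beta$, restricted to the rows $D$, equals
a column of $Q_D$ up to sign, and we get a nonprincipal subdeterminant $\pm1$.

If the two entries are nonzero, draw an arc from the block of $\beta$ to $D$. Suppose that there is a directed cycle. Take a
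shortest one, with arcs given by the halves $\beta_1,\dots,\beta_k$. Consider the submatrix of $Q$ with rows
$\bigcup\bar\beta_i$ and columns $\bigcup\beta_i$. By~\eqref{eq:half}, its determinant is
$\pm\det(\bar Q_{\bar\beta_i\beta_j})$. The latter matrix is a signed permutation matrix. This contradicts
Lemma~\ref{lem:half}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
It remains to identify the minimal lattice $\Lambda(Z,L)$ with $\Lambda(A_3)$.

We first partition $H$ into blocks. Suppose that some disjoint blocks have union $S\ne H$. By Lemma~\ref{lem:triangular},
$B_S$ is bad, and the same sets are blocks for $B_S$. The set $H\setminus S$ is a flip for $B_S$, since it leads to
$\sigma B$. So it contains a further block. Repeating this, we may assume that $H$ is partitioned into blocks for $B$.

Next, we determine the heavy vectors $x$. We have $\sigma u_\alpha=\sum_\beta\bar Q_{\alpha\beta}u_\beta$. On each of $(x,0)$
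and $(0,x)$, one of $u_\alpha$ and $\sigma u_\alpha$ vanishes. By induction in the triangular order, all $u_\alpha$ vanish
there. So the heavy vectors are spanned by the vectors $d$ of the blocks, and every flip is a union of these blocks. Also,
each $u_\alpha$ is spanned by $L$. Thus $\bar Q$ is the identity, and all diagonal entries of $Q$ are $\frac12$.

Suppose that there are two blocks $D$ and $D^*$. For $k\notin D$, let $(x,x')$ be the vector with $b=2\delta_k$. The heavy
vector $x-x'$ is constant on $D$. So column $k$ of $Q$ is constant on each half of $D$, with opposite values on the two
halves. The same holds for $D^*$. By~\eqref{eq:half}, we can therefore choose one element from each of the four halves so
that the corresponding principal submatrix of $2Q$ is
\[
\begin{pmatrix}1&1&1&-1\\1&1&-1&1\\1&-1&1&1\\-1&1&1&1\end{pmatrix}.
\]
Its determinant is $\pm16$. So these four elements form a flip that is not a union of the blocks, a contradiction.

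Hence $H$ is one block $\alpha\cup\bar\alpha$, and $L=\{y,y'\}$. By~\eqref{eq:half}, we may choose signs so that
$u_\alpha=y+y'$ and $u_{\bar\alpha}=y-y'$. On $Z$, the coordinates in $\alpha$ have the same sum as those in $\bar\alpha$.
So the four coordinates in $H$ are $t$, $t+y$, $t+y'$ and $t+y+y'$. That is, $\Lambda(Z,L)=\Lambda(A_3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:double}]
The matrix $A_3$ does not have the EJ property~\cite{thesis}. If the given matrix has no minor $A_3$, then it is folded by
Theorem~\ref{thm:double}, and Theorem~\ref{thm:main} applies. The matroids of all its minors are regular. The matroids of
$\Lambda(A_4)$ and $\Lambda(A_6^+)$ have a $U_{2,4}$ minor, so these two matrices cannot occur.
\end{proof}

\section{Open questions}\label{sec:open}

By Theorem~\ref{thm:main} and Corollary~\ref{cor:double}, a minimal THM obstruction outside the list of~\cite{DP} is
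neither folded nor a TU matrix with doubled columns. Whether such an obstruction exists remains open. The rounding
arguments above rely mainly on Lemma~\ref{lem:fold}(b), which suggests the following first step.

\begin{question}
Let $A$ be a THM matrix with no minor equal to $A_3$. Does every class of $\Lambda(A)$ modulo $2\Lambda(A)$ contain a vector
with entries in $\{0,\pm1,\pm2\}$?
\end{question}

For TU matrices with doubled columns, Theorem~\ref{thm:double} reduces the search for an $A_3$ minor to one test of total
unimodularity, which takes polynomial time~\cite{Sey,Tru}.

\begin{question}
Can the EJ property be recognized in polynomial time for TU matrices with doubled columns, or for folded matrices?
\end{question}

\end{document}
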